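\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cn}[1]{\|#1\|_{\mathcal{C}}}
\begin{document}

\title{A Fourth-Root Threshold for Gaussian Sum Representations of the Safe Set in Stochastic Reachability Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Point-based reachability analysis of partially observable stochastic hybrid systems replaces the indicator of the safe set by a sum of Gaussians. We determine how the size of that sum must grow with the dimension $n$. Take the safe set $[-1,1]^n$ and a centered Gaussian belief with covariance $s^2I$. Require the sum to be bounded by one in absolute value, to exceed the indicator by at most $1/4$, and to give the belief a value of at least $1/2$. For $s^2\le 1/(18\ln 4n)$, we prove that the logarithm of the least number of components is of order $s^2\sqrt n$, up to an additive $O(\ln n)$. Polynomial size is therefore possible exactly when $s=O(n^{-1/4}\sqrt{\ln n})$. The lower bound allows arbitrary means, covariances, and signed weights, and applies to bounded $\alpha$-functions that underapproximate the safety probability. For uniform approximation of $\ell_p$ balls, with fixed error and a margin of a factor four, we show that polynomial size is possible if and only if $p\le4$.
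\end{abstract}

\section{Introduction}

The probability that a stochastic hybrid system stays in a safe set is the expectation of a product of indicator functions \cite{abate}. When the state is only partially observed, this probability must be optimized over a space of beliefs. Lesser and Oishi \cite{LO} made the computation possible by adapting the continuous state point-based value iteration (PBVI) of \cite{porta}. They replace the indicator by a sum of Gaussians, so that beliefs and $\alpha$-functions can be updated in closed form. Error bounds in terms of the $L^1$ error of this replacement were added in \cite{LO2}, and Gaussian sums are also used for fully observed problems \cite{kario}.

Two difficulties are reported in \cite{LO}. The sum oscillates near the boundary of the safe set, so the computed value need not be a lower bound on the safety probability. In addition, the number of components may become prohibitive in higher dimensions. It is not clear whether better choices of means, covariances, and weights would remove the second difficulty. Lower bounds are delicate, because Gaussians with large weights of opposite sign can combine into a function that resembles none of them.

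The one dimensional case is well understood. With a small margin, an interval needs only polylogarithmically many components \cite{LLM}, and sharp rates for piecewise analytic functions are given in \cite{darrow}. In high dimension, the closest result is that of Wei, Wu, Liu, and Liu \cite{wei}, who prove that tensor powers of any non-Gaussian function need exponentially many Gaussians at any fixed relative $L^2$ error below one (see \cite{reardon} for related ranks). Their theorem applies to the indicator of a cube. It does not limit safety verification, however, because an $\alpha$-function that is accurate at its belief point may vanish on almost all of the volume of the cube. We know of no earlier superpolynomial bound for this weaker requirement.

This paper makes three contributions. First, we show that a bounded Gaussian sum that certifies the safety of a belief with covariance $s^2I$ in the unit cube needs $\exp(\Omega(s^2\sqrt n))$ components, up to a constant factor. Second, for $s^2\le c/\ln n$ we construct a sum that matches this exponent up to a constant and an additive $O(\ln n)$, and that never exceeds the indicator. Thus, up to logarithms, polynomial size sums reach $s=n^{-1/4}$ and no further, although the belief itself is safe up to $s$ of order $1/\sqrt{\ln n}$. Sums with nonnegative weights, as in Assumption 1 of \cite{LO}, stop near $s=n^{-1/2}$. Third, we find the corresponding exponent for $\ell_p$ balls, which changes at $p=4$.

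Several ingredients are borrowed. Our dimension count is Kayal's method of shifted partial derivatives \cite{kayal}, and a related count is used in \cite{wei}. Passing from low rank to a univariate polynomial of low degree follows the plan of Razborov \cite{razborov}, and the final use of Markov's inequality is that of Nisan and Szegedy \cite{NS}. The new step is a random complex substitution that turns the dimension count into a bound on the response to rare large jumps of the state (Lemma \ref{lem:diff}). The construction uses a scalar form of the recursion of H{\o}yer, Mosca, and de Wolf \cite{HMW}. For $\ell_p$ balls it also uses stable variables and exponential rescaling, as in \cite{indyk} and \cite{andoni}. The analogous threshold in the sketching setting is $p=2$ \cite{BJKS}.

Section \ref{sec:back} states the problem. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:upper} gives the construction and treats $\ell_p$ balls. Section \ref{sec:ex} applies the results to temperature regulation, and Section \ref{sec:conc} concludes.

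\section{Background}\label{sec:back}

\subsection{Reachability and Gaussian Sums}

Consider a partially observable discrete time stochastic hybrid system with continuous state $x_t\in\R^n$, $n\ge2$, and a fixed initial mode. For a safe set $K\subset\R^n$, a horizon $T$, and an initial density $\rho$, the maximal safety probability is
\begin{equation}\label{value}
V_0^*(\rho)=\sup_\pi\,\E^\pi\Big[\prod_{t=0}^T\one_K(x_t)\Big]\le\langle\one_K,\rho\rangle,
\end{equation}
where $\langle f,\rho\rangle=\int f\rho\,dx$. PBVI returns an estimate $\tilde V(\rho)=\max_{\alpha\in\tilde\Gamma}\langle\alpha,\rho\rangle$ with $\tilde\Gamma$ finite. In \cite{LO}, both $\one_K$ and the $\alpha$-functions are represented as \emph{Gaussian sums}
\begin{equation}\label{sum}
g(x)=\sum_{j=1}^N a_j\exp\big(-\tfrac12(x-\mu_j)^T\Sigma_j^{-1}(x-\mu_j)\big).
\end{equation}
We allow all real weights $a_j$, all means $\mu_j$, and all positive definite $\Sigma_j$. Gaussian convolution, invertible affine changes of variable, and fixing some of the coordinates do not increase the number $N$ of components.

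An $\alpha$-function should be informative at its own belief point and should not overstate safety at any other. The following definition asks for this with generous tolerances. Unless stated otherwise, $K=[-1,1]^n$, and $\rho_s$ is the density of $\mathcal N(0,s^2I)$.

\begin{definition}\label{def}
Let $0<s\le1$ and $R\ge1$. A Gaussian sum $g$ is an $(s,R)$-\emph{certificate} if
\begin{enumerate}
\item $|g|\le R$ on $\R^n$,
\item $g\le\one_K+\frac14$ on $\R^n$,
\item $\langle g,\rho_s\rangle\ge\frac12$.
\end{enumerate}
\end{definition}

The case of interest is constant $R$, since true $\alpha$-functions take values in $[0,1]$. The first condition excludes the union bound $1-\sum_i\one_{\{|x_i|>1\}}$. That function cannot replace $\one_K$ in \eqref{value}, because two of its negative values can have a large positive product.

\begin{prob}\label{prob}
Determine the least number $N(n,s)$ of components of an $(s,1)$-certificate.
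\end{prob}

A certificate can exist only if $\langle\one_K,\rho_s\rangle\ge1/4$, which forces $s^2=O(1/\ln n)$.

\subsection{Polynomial Approximation}

We use two classical results. Markov's inequality states that a real polynomial $P$ of degree at most $k$ satisfies $\max_{[0,1]}|P'|\le2k^2\max_{[0,1]}|P|$. Whitney's theorem, with Sendov's bound on the constant \cite{sendov}, states that for every continuous $\Psi:[0,1]\to\R$ and every $k\ge1$ there is a polynomial $P$ of degree less than $k$ with
\begin{equation}\label{whitney}
\max_{[0,1]}|\Psi-P|\le6\sup_{0\le z\le z+kh\le1}|\Delta_h^k\Psi(z)|.
\end{equation}
Here $\Delta_h^k\Psi(z)=\sum_{J\subseteq[k]}(-1)^{k-|J|}\Psi(z+|J|h)$ and $[k]=\{1,\dots,k\}$.

\section{Lower Bound on the Number of Components}\label{sec:lower}

We rescale the state by $B=1/s\ge1$, so that the belief is standard normal and the cube is $[-B,B]^n$. A certificate must then react when a single coordinate jumps by $B$. We show that the expectation of a Gaussian sum, as a function of the jump rate, is close to a polynomial of degree $O(\ln N)$ for rates up to order $B^{-4}$. A polynomial of low degree cannot react quickly enough.

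\subsection{A Rank Inequality}

Let $l=\lceil768B^2\rceil$ and $m=l^2$. Let $\mathcal I$ be the set of pairs $r=(c,\beta)$ with $\beta\subset[m]$, $|\beta|=l$, and $c\in[m]\setminus\beta$, so that $|\mathcal I|=(m-l)\binom ml$. Write $y^\beta=\prod_{b\in\beta}y_b$ and $\partial^\beta=\prod_{b\in\beta}\partial_b$, and let $e_c$ be the $c$th unit vector. For $r=(c,\beta)$ and $r'=(c',\beta')$, define a functional on entire functions of $y\in\C^m$ by
\begin{equation*}
\Lambda_{r,r'}f=\int_0^B\partial^{\beta'}\big(y^\beta\partial_cf\big)(te_{c'})\,dt.
\end{equation*}
By the Leibniz rule, it vanishes unless $\beta\subseteq\beta'\cup\{c'\}$. The remaining cases are
\begin{equation}\label{cases}
\Lambda_{r,r'}f=\begin{cases}
f(Be_c)-f(0),& r'=r,\\
\int_0^B\partial_cf(te_{c'})\,dt,&\beta'=\beta,\ c'\ne c,\\
\int_0^Bt\,\partial_b\partial_cf(te_{c'})\,dt,& c'\in\beta,\ \beta'=(\beta\setminus\{c'\})\cup\{b\},\ b\notin\beta.
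\end{cases}
\end{equation}
In the last two cases, no derivative is taken in the direction $c'$.

For an entire function $F$ of $k$ groups of variables $y_1,\dots,y_k\in\C^m$, let $\mathbf A(F)$ be the square matrix indexed by $\mathcal I^k$ with entries $(\Lambda_{r_1,r_1'}\otimes\dots\otimes\Lambda_{r_k,r_k'})F$. We write $\|\cdot\|_{\rm F}$ for the Frobenius norm.

\begin{lem}\label{lem:rank}
If $F$ is a linear combination of $N$ exponentials of complex polynomials of degree at most two, then
\begin{equation*}
|\operatorname{tr}\mathbf A(F)|^2\le N(12/l)^k\,|\mathcal I|^k\,\|\mathbf A(F)\|_{\rm F}^2.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Row $(r_1,\dots,r_k)$ is the image of the function $\prod_j(y_j^{\beta_j}\partial_{j,c_j})F$ under a linear map that does not depend on the row. If $F=e^q$ with $\deg q\le2$, this function is $e^q\prod_jy_j^{\beta_j}$ times a polynomial of degree at most $k$. It is therefore $e^q$ times a combination of monomials that have degree $l+d_j$ in group $j$, where $d_j\ge0$ and $\sum_jd_j\le k$.

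There are $\binom{2k}k\le4^k$ choices of $(d_j)$. The number of monomials of degree $l+d$ in $m$ variables is
\begin{equation*}
\binom{m+l+d-1}{l+d}\le\Big(\frac{m+l}{l+1}\Big)^d\binom{m+l-1}l
=l^d\binom ml\prod_{i=0}^{l-1}\frac{m+i}{m-i}\le e\,l^d\binom ml,
\end{equation*}
since $\sum_{i<l}2i/(m-l)=1$. Rank is subadditive, so
\begin{equation*}
\operatorname{rank}\mathbf A(F)\le N(4el)^k\binom ml^k=N\Big(\frac{4e}{l-1}\Big)^k|\mathcal I|^k\le N(12/l)^k|\mathcal I|^k.
\end{equation*}
Finally, every square matrix satisfies $|\operatorname{tr}\mathbf A|^2\le\operatorname{rank}(\mathbf A)\|\mathbf A\|_{\rm F}^2$.
\end{IEEEproof}

This is the only place where the number of components enters, and the weights play no role in it.

\subsection{Rare Jumps of the State}

Jumps increase the variance of the state, which a Gaussian can detect. We cancel this increase by an imaginary displacement, using the next lemma. For a Gaussian sum $g$, let $G$ be its convolution with the standard normal density, extended to an entire function on $\C^n$.

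\begin{lem}\label{lem:smooth}
Let $|g|\le1$ and $a\in\R^n$. Let $V$ and $Y$ have independent coordinates $V_i\sim\mathcal N(0,v_i)$ and $Y_i\sim\mathcal N(0,1-v_i)$, with $0\le v_i\le1/4$. Then, with $\nu$ ranging over all multi-indices,
\begin{equation*}
\E\,G(a+\im V)=\E\,g(a+Y),\qquad
\E\sum_\nu\frac{4^{-|\nu|}}{\nu!}|\partial^\nu G(a+\im V)|^2\le1.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $H$ be the entire extension of $x\mapsto\E\,g(x+Y)$, and let $V'$ be an independent copy of $V$. Since $H$ is bounded wherever the imaginary part of its argument is bounded, $\partial^\nu G(w)=\E\,\partial^\nu H(w+V')$ for all $w\in\C^n$.

If $Z$ has independent rotation invariant complex Gaussian coordinates with $\E|Z_i|^2=t_i$, orthogonality of monomials gives
\begin{equation}\label{fock}
\E|H(w+Z)|^2=\sum_\nu\frac{t^\nu}{\nu!}|\partial^\nu H(w)|^2.
\end{equation}
The vector $Z=V'+\im V$ is of this kind, with $t_i=2v_i$. Let $Z'$ be an independent one with $t_i=1/4$. By Jensen's inequality and two uses of \eqref{fock}, the expected sum in the statement is at most
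\begin{equation*}
\E|H(a+Z+Z')|^2=\sum_\nu\frac{(2v+1/4)^\nu}{\nu!}|\partial^\nu H(a)|^2
\le\sum_\nu\frac{(1-v)^\nu}{\nu!}|\partial^\nu H(a)|^2.
\end{equation*}
The last sum equals $\E\,g(a+Y)^2\le1$, by Parseval's identity for Hermite polynomials. The mean value property gives $\E\,G(a+\im V)=\E\,H(a+Z)=H(a)$.
\end{IEEEproof}

Let $\zeta$ equal $1$ or $-1$ with probability $1/(2m)$ each, and $0$ otherwise. Let $\xi$ be an independent standard normal variable, with law $\gamma_0$. Let $\gamma_1$ be the law of $B\zeta+\sqrt{1-B^2/m}\,\xi$, and define
\begin{equation}\label{Psi}
\Psi(z)=\int g\,d\big((1-z)\gamma_0+z\gamma_1\big)^{\otimes n}.
\end{equation}

\begin{lem}\label{lem:diff}
If $g$ has $N$ components and $|g|\le1$, then for all $k\ge1$ and $0\le z\le z+kh\le1$,
\begin{equation*}
|\Delta_h^k\Psi(z)|\le\sqrt N\,2^{-k}.
\end{equation*}
\end{lem}
\begin{IEEEproof}
\emph{Step 1: Reduction to fixed groups.} Assign each coordinate independently to a set $I_0$ with probability $z$, to each of $I_1,\dots,I_k$ with probability $h$, and otherwise to none. Then $\Psi(z+|J|h)$ is the expectation of $g$ when the coordinates in $I_0\cup\bigcup_{j\in J}I_j$ are drawn from $\gamma_1$ and the others from $\gamma_0$. Condition on the sets and on the values of the coordinates in $I_0$. This leaves a Gaussian sum in the other coordinates that satisfies the same hypotheses. It therefore suffices to bound, for fixed disjoint sets $I_1,\dots,I_k$,
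\begin{equation*}
\Delta=\sum_{J\subseteq[k]}(-1)^{k-|J|}\,\E\,g(X^J),
\end{equation*}
where $X^J$ has independent coordinates with law $\gamma_1$ on $\bigcup_{j\in J}I_j$ and $\gamma_0$ elsewhere. If some $I_j$ is empty then $\Delta=0$.

\emph{Step 2: A random substitution.} Let $L_{ib}$, for $i\in\bigcup_jI_j$ and $b\in[m]$, be independent copies of $L=\zeta+\im\xi/\sqrt m$. Then
\begin{equation}\label{moments}
\E L=\E L^2=0,\qquad\E|L|^2=2/m,\qquad\E|L|^4\le6/m.
\end{equation}
Put $w_i(y)=\sum_bL_{ib}y_{j,b}$ for $i\in I_j$, and $w_i(y)=0$ for the other coordinates. For every outcome, $F(y)=G(w(y))$ satisfies the hypothesis of Lemma \ref{lem:rank}.

Consider a point $y$ with $y_j=t_je_{c_j'}$ and $0\le t_j\le B$. There, $w_i=t_jL_{ic_j'}$ for $i\in I_j$. Conditionally on its real part, $w$ has the form in Lemma \ref{lem:smooth}, with $v_i=t_j^2/m\le1/4$ on $I_j$ and $v_i=0$ elsewhere. Taking $t_j\in\{0,B\}$ shows that every diagonal entry of $\mathbf A(F)$ has expectation $\Delta$. Hence
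\begin{equation}\label{trace}
\E\operatorname{tr}\mathbf A(F)=|\mathcal I|^k\Delta.
\end{equation}

\emph{Step 3: Derivatives of $F$.} At the same point $y$, let $D_j$ be one of the operators $1$, $\partial_{j,c}$, $\partial_{j,b}\partial_{j,c}$ with $b\ne c$, or $\partial_{j,c}^2$, where $b,c\ne c_j'$. Let $d_j$ be its order. We claim that
\begin{equation}\label{deriv}
\E|D_1\cdots D_kF(y)|^2\le\prod_j\tau_j,\qquad
\tau_j=1,\ \frac8m,\ \frac{128}{m^2},\ \frac{192}m
\end{equation}
in the four cases, respectively.

By the chain rule, $D_1\cdots D_kF(y)$ is a linear combination of the derivatives $\partial_{\mathbf i}G(w)$, where $\mathbf i$ lists an ordered $d_j$-tuple from each $I_j$. The coefficient vector is a tensor product of $k$ independent factors, each equal to $1$, $(L_{ic})_i$, $(L_{ib}L_{i'c})_{i,i'}$, or $(L_{ic}L_{i'c})_{i,i'}$. These factors are independent of $w$, because $b,c\ne c_j'$.

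By \eqref{moments}, their Hermitian second moment matrices are $1$, $(2/m)I$, and $(4/m^2)I$ in the first three cases. In the fourth case, $\E L=\E L^2=0$ makes the matrix block diagonal. Its blocks are scalars $\E|L|^4$ and $2\times2$ blocks with all entries $4/m^2$, so its operator norm is at most $6/m$.

The left side of \eqref{deriv} is at most the product of these operator norms times $\E\sum_{\mathbf i}|\partial_{\mathbf i}G(w)|^2$. Each multi-index $\nu$ that occurs arises from $\prod_jd_j!/\nu!$ lists $\mathbf i$. By Lemma \ref{lem:smooth}, the last expectation is therefore at most $\prod_jd_j!\,4^{d_j}$. This proves \eqref{deriv}.

\emph{Step 4: The Frobenius norm.} By \eqref{cases}, \eqref{deriv}, and Minkowski's inequality, the second moment of an entry of $\mathbf A(F)$ is at most a product of one factor for each group. The factor is $4$, $8B^2/m$, or $B^4\tau_j/4$ in the three cases of \eqref{cases}. For a given $r$, the second case occurs for fewer than $m$ values of $r'$. The third occurs for $l$ values with $b=c$, and for fewer than $lm$ values with $b\ne c$. The factors thus sum over $r'$ to at most
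\begin{equation*}
4+8B^2+\frac{B^4}4\Big(\frac{192\,l}m+\frac{128\,l}m\Big)=4+8B^2+\frac{80B^4}l\le16B^2.
\end{equation*}
Hence $\E\|\mathbf A(F)\|_{\rm F}^2\le|\mathcal I|^k(16B^2)^k$. Together with \eqref{trace} and Lemma \ref{lem:rank}, this gives $\Delta^2\le N(192B^2/l)^k\le N4^{-k}$.
\end{IEEEproof}

\subsection{Size of Certificates and $\alpha$-Functions}

\begin{lem}\label{lem:markov}
Let $g$ be a rescaled $(s,R)$-certificate. Define $\Psi$ by \eqref{Psi}, for any $m\ge1$ and any law $\gamma_1$ that has mass at least $1/(2m)$ outside $[-B,B]$. If $\Psi$ is within $1/24$ on $[0,1]$ of a polynomial $P$ of degree less than $k$, where $k\ge1$, then $k^2\ge n/(216Rm)$.
\end{lem}
\begin{IEEEproof}
Let $z_0=6m/n$. The claim is trivial if $z_0>1$. Otherwise, Definition \ref{def} gives $|\Psi|\le R$ on $[0,1]$, $\Psi(0)\ge1/2$, and
\begin{equation*}
\Psi(z_0)\le\tfrac14+\big(1-z_0/(2m)\big)^n\le\tfrac14+e^{-3}<\tfrac13.
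\end{equation*}
So $P(0)-P(z_0)\ge1/12$ and $|P|\le3R/2$ on $[0,1]$. Markov's inequality gives $1/12\le3Rk^2z_0$.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
The number of components of any $(s,R)$-certificate satisfies
\begin{equation}\label{main}
N\ge(288R)^{-2}\exp\big(10^{-4}s^2\sqrt{n/R}\big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $k=\lceil\log_2(144R\sqrt N)\rceil$. By Lemma \ref{lem:diff} applied to $g/R$, and by \eqref{whitney}, $\Psi$ is within $6R\sqrt N2^{-k}\le1/24$ of a polynomial of degree less than $k$. A sample of $\gamma_1$ lies outside $[-B,B]$ whenever $\zeta\xi>0$, which has probability $1/(2m)$. Since $\sqrt m=l\le769/s^2$, Lemma \ref{lem:markov} gives $k\ge s^2\sqrt{n/R}/12000$. The result follows from $4^k\le(288R)^2N$.
\end{IEEEproof}

The bound passes to the output of PBVI for any dynamics, observation model, and horizon, however the belief points are chosen and the mixtures are reduced.

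\begin{cor}\label{cor}
Let the safe set be contained in $[-1,1]^n$, and let $0<s\le1$. Suppose that the $\alpha$-functions defining $\tilde V$ are Gaussian sums with $|\alpha|\le R$, where $R\ge1$, and that $\tilde V(\rho)\le V_0^*(\rho)+1/4$ for every Gaussian density $\rho$. If $\tilde V(\rho_s)\ge1/2$, then the number of components of the $\alpha$-function that is maximal at $\rho_s$ satisfies \eqref{main}.
\end{cor}
\begin{IEEEproof}
By \eqref{value}, $\langle\alpha,\rho\rangle\le\langle\one_{[-1,1]^n},\rho\rangle+1/4$ for every Gaussian $\rho$. Let $\rho$ concentrate at a point. Since $\alpha$ is continuous and the cube is closed, $\alpha\le\one_{[-1,1]^n}+1/4$ everywhere. So $\alpha$ is an $(s,R)$-certificate.
\end{IEEEproof}

Without large cancellations, a simpler argument gives a stronger restriction.

\begin{prop}\label{prop}
The total weight $W=\sum_j|a_j|$ of an $(s,R)$-certificate \eqref{sum} satisfies $96W\ge2^{s\sqrt{n/R}/26}$. If all weights are nonnegative, the same bound holds with $NR$ in place of $W$.
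\end{prop}
\begin{IEEEproof}
Take $m=\lceil2B^2\rceil\le3B^2$ in the definition of $\zeta$, and let $\gamma_1$ now be the law of $B\zeta+\xi$. The Fourier transform of $(1-z)\gamma_0+z\gamma_1$ is $e^{-t^2/2}(1-z(1-\cos Bt)/m)$. For complex $|z|\le2$, its modulus is at most $e^{-t^2/2}(1+t^2/2)\le1$. Each exponential in \eqref{sum} is an average of functions $e^{\im t\cdot(x-\mu_j)}$, so $|\Psi|\le W$ on that disc. The Taylor polynomial of degree less than $k$ is then within $2W2^{-k}$ of $\Psi$ on $[0,1]$. Apply Lemma \ref{lem:markov} with $k=\lceil\log_2(48W)\rceil$. For nonnegative weights, $a_j\le g(\mu_j)\le R$.
\end{IEEEproof}

For comparison, the single Gaussian $e^{-2\|x\|_2^2}$ is an $(s,1)$-certificate when $s^2\le1/(3n)$. Polynomially many components with nonnegative weights extend this range of $s$ by at most a logarithmic factor.

\section{Approximating the Indicator Function}\label{sec:upper}

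We return to the original scale. Under $\rho_s$, a form $\sum_i\pm x_i^2$ with random signs over $n_0$ coordinates has size about $s^2\sqrt{n_0}$. It can therefore detect one unsafe coordinate in a block of about $s^{-4}$. We combine the resulting $M\approx s^4n$ block tests at cost $e^{O(\sqrt M)}$, and then convert the result to a Gaussian sum.

\subsection{Combining Quadratic Tests}

Let $\omega(\xi)=(1+n^{-4}\|\xi\|_1)^{1/4}$ for $\xi\in\R^n$. Let $\cn f$ be the infimum of $\int\omega\,d|\lambda|$ over real signed measures $\lambda$ such that
\begin{equation}\label{chirp}
f(x)=\int\cos\Big(\sum_i\xi_ix_i^2\Big)\lambda(d\xi).
\end{equation}
Since $\omega(\xi\pm\xi')\le\omega(\xi)\omega(\xi')$, the product formula for cosines gives $\cn{ff'}\le\cn f\cn{f'}$.

For $1\le p\le4$ and $S\subseteq[n]$, let $\lambda$ be the law of a vector that vanishes off $S$ and has independent symmetric $(p/2)$-stable coordinates on $S$. As $\omega(\xi)\le1+n^{-1}\sum_i|\xi_i|^{1/4}$, this gives
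\begin{equation}\label{stable}
\Big\|\exp\Big(-\sum_{i\in S}|x_i|^p\Big)\Big\|_{\mathcal C}\le C_p.
\end{equation}

For fixed thresholds $0<a<a'<1$, an \emph{amplifier} with error $\delta$ is a polynomial $Q:[0,1]\to[0,1]$ with $Q\le\delta$ on $[0,a]$ and $Q\ge1-\delta$ on $[a',1]$. By Hoeffding's inequality we may take $Q(t)=\sum_{j\ge d(a+a')/2}\binom djt^j(1-t)^{d-j}$ with $d=O(\ln(1/\delta))$. Then $\cn{Q(f)}\le(1+2\cn f)^d$.

\begin{lem}\label{lem:blocks}
Let $S_1,\dots,S_M$ partition $[n]$, with empty blocks allowed, and let $0<\epsilon\le1/4$. There is $f:\R^n\to[0,1]$ with $\cn f\le e^{C_\epsilon\sqrt M}$, such that $f\le\epsilon$ outside $[-1,1]^n$ and $f\ge1-\epsilon$ on
\begin{equation*}
D=\Big\{x:\sum_{i\in S_a}x_i^4\le\tfrac12\text{ for all }a\in[M]\Big\}.
\end{equation*}
\end{lem}
\begin{IEEEproof}
Let $r=\lceil4\ln(1/\epsilon)\rceil$ and $\delta=\epsilon/(2r)$. For $j\ge0$, let $Q_j$ be an amplifier with thresholds $1-e^{-1/2}$ and $1-e^{-1}$ and error $\delta18^{-j}$. Put
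\begin{equation*}
u_j=\frac1M\sum_{a=1}^M\prod_{t=0}^jQ_t\Big(1-\exp\Big(-\sum_{i\in S_a}x_i^4\Big)\Big).
\end{equation*}
Then $1\ge u_0\ge u_1\ge\dots\ge0$, and $\ln\cn{u_j}\le C_\epsilon(j+1)^2$ by \eqref{stable}. On $D$ we have $u_j\le\delta18^{-j}$. Outside the cube, some block has $\sum x_i^4>1$, so $u_j\ge1/(2M)$.

Following \cite{HMW}, define
\begin{equation*}
\Theta_0=1,\qquad P_j=\Theta_ju_j,\qquad\Theta_{j+1}=\Theta_j(3-4P_j)^2.
\end{equation*}
The map $P\mapsto P(3-4P)^2$ preserves $[0,1]$, and $P_{j+1}\le P_j(3-4P_j)^2$. So $0\le P_j\le1$ and $\Theta_j\le9^j$ everywhere. Let $J=\lceil\log_9(2M)\rceil$ and $f=\prod_{j=0}^J(1-P_j)^r$.

On $D$, $\sum_jP_j\le2\delta$, so $f\ge1-\epsilon$. Outside the cube, $\sum_{j\le J}P_j>1/4$. Otherwise we would have $\Theta_J=9^J\prod_{j<J}(1-4P_j/3)^2\ge\frac49\,9^J$, and hence $P_J\ge4/9$, a contradiction. So $f\le e^{-r/4}\le\epsilon$ there.

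Finally, $b_j=\ln\max(1,\cn{\Theta_j})$ satisfies $b_{j+1}\le3b_j+O_\epsilon((j+1)^2)$. Hence $b_j=O_\epsilon(3^j)$ and $\ln\cn f\le O_\epsilon(3^J)=O_\epsilon(\sqrt M)$.
\end{IEEEproof}

\subsection{Conversion to a Gaussian Sum}

\begin{lem}\label{lem:convert}
Let $D\subseteq K'\subseteq[-1,1]^n$, $0<\epsilon\le1/4$, and $W\ge1$. Suppose that $f:\R^n\to[0,1]$ has $\cn f<W$, with $f\le\epsilon$ outside $K'$ and $f\ge1-\epsilon$ on $D$. Then there is a Gaussian sum $g$ with $(nW/\epsilon)^{O(1)}$ components such that $\one_D-16\epsilon\le g\le\one_{K'}$. All its means are zero and all its covariances are diagonal.
\end{lem}
\begin{IEEEproof}
Write $u=(x_1^2,\dots,x_n^2)$ and $v=\|x\|_2^2$. Let $\Omega=n^4(W/\epsilon)^4$ and $J=\lceil4\Omega n/\epsilon\rceil$, and define the cutoff
\begin{equation*}
\chi=e^{-4\Omega v}\sum_{j=0}^J\frac{(4\Omega v)^j}{j!}.
\end{equation*}
This is $\Pb[Y\le J]$ for a Poisson variable $Y$ of mean $4\Omega v$. Hence $\chi\ge1-\E Y/J\ge1-\epsilon$ on the cube, and $\chi\le2^J\E2^{-Y}=2^Je^{-2\Omega v}$ everywhere. In particular $\chi\le\epsilon/(2W)$ when $v\ge v_0=J+W/\epsilon$.

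Choose $\lambda$ in \eqref{chirp} with $\int\omega\,d|\lambda|\le W$. Discarding the frequencies with $\|\xi\|_1>\Omega$ changes $f$ by at most $\epsilon$. We sample from the rest of $|\lambda|$, as in \cite{barron}. Each sample, weighted to be unbiased, is bounded by $W$ and is $W\Omega$-Lipschitz in $u$ for the maximum norm. Apply Hoeffding's inequality on a grid of mesh $\epsilon/(4W\Omega)$ in $[0,v_0]^n$. This yields a sum $f_1=\sum_tc_t\cos(\xi^{(t)}\cdot u)$ of $(nW/\epsilon)^{O(1)}$ terms, with $\sum_t|c_t|\le W$ and $|f-f_1|\le2\epsilon$ for $v\le v_0$. Thus $|\chi f-\chi f_1|\le2\epsilon$ everywhere.

Replace each cosine by its Taylor polynomial of degree less than $d=J+\lceil\log_2(W/\epsilon)\rceil$. This changes $\chi f_1$ by at most
\begin{equation*}
W2^Je^{-2\Omega v}(\Omega v)^d/d!\le W2^{J-d}\le\epsilon.
\end{equation*}
Each term is now $e^{-4\Omega v}$ times a polynomial in $v$ and $\xi^{(t)}\cdot u$. In that polynomial, replace each of the two arguments $z$ by $(e^{hz}-1)/h$. For small $h>0$, the term becomes a combination of at most $(J+1)d$ centered Gaussians with diagonal covariances. Since $|(e^{hz}-1)/h|\le|z|e^{h|z|}$, the factor $e^{-4\Omega v}$ makes the convergence as $h\to0$ uniform on $\R^n$. We obtain a Gaussian sum $g_0$ with $|g_0-\chi f|\le4\epsilon$, so that
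\begin{equation*}
\one_D-6\epsilon\le g_0\le\one_{K'}+5\epsilon.
\end{equation*}

There are $\eta_0>0$ and $v_1$ such that $|g_0|\le10\epsilon e^{-\eta_0v}$ for $v\ge v_1$. Choose $0<\eta\le\eta_0$ with $e^{-\eta v_1}\ge1/2$. Then $g=g_0-10\epsilon e^{-\eta v}$ has the required properties.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Let $0<\epsilon\le1/4$ and $0<s^2\le1/(18\ln(n/\epsilon))$. There is a Gaussian sum $g$ with at most $\exp(C_\epsilon(s^2\sqrt n+\ln n))$ components such that
\begin{equation*}
-\epsilon\le g\le\one_K,\qquad\langle g,\rho_s\rangle\ge1-2\epsilon.
\end{equation*}
Consequently, for an absolute constant $C$ and all $0<s^2\le1/(18\ln4n)$,
\begin{equation}\label{answer}
10^{-4}s^2\sqrt n-12\le\ln N(n,s)\le C(s^2\sqrt n+\ln n).
\end{equation}
\end{thm}
\begin{IEEEproof}
Partition $[n]$ into $M\le\min(n,1+96s^4n)$ blocks of size at most $n_0=\lfloor1/(48s^4)\rfloor$. Lemmas \ref{lem:blocks} and \ref{lem:convert}, with error $\epsilon/16$, give a sum of the stated size with $\one_D-\epsilon\le g\le\one_K$.

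Under $\rho_s$, the $\ell_4$ norm of a block has mean at most $s(3n_0)^{1/4}\le1/2$, and it is $1$-Lipschitz in $x$. By Gaussian concentration, it exceeds $5/6$ with probability at most $e^{-1/(18s^2)}\le\epsilon/n$. Since $(5/6)^4<1/2$, we get $\langle\one_D,\rho_s\rangle\ge1-\epsilon$, which proves the first claim. The case $\epsilon=1/4$ and Theorem \ref{thm:lower} give \eqref{answer}.
\end{IEEEproof}

This answers Problem \ref{prob} up to the constants in the exponent. It also controls the overshoot noted in \cite{LO}. If $-\epsilon\le g\le\one_K$, then $\prod_tg(x_t)\le\prod_t\one_K(x_t)+\epsilon^2$ along every trajectory, because a positive product on an unsafe trajectory has at least two negative factors. Replacing $\one_K$ by $g$ in \eqref{value} therefore overstates safety by at most $\epsilon^2$, for every policy and horizon.

\subsection{Other Safe Sets}

We now ask for accuracy at every point of a smaller copy of the safe set. Let $K_p$ be the unit ball of $\ell_p^n$, and fix $0<\epsilon\le1/4$. For $0<\theta\le1/4$, let $N_p(n,\theta)$ be the least number of components of a Gaussian sum with
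\begin{equation*}
\one_{\theta K_p}-\epsilon\le g\le\one_{K_p}.
\end{equation*}

\begin{thm}\label{thm:lp}
There are constants $c,C>0$, depending only on $p$ and $\epsilon$, such that
\begin{align*}
\ln N_p(n,\theta)&\le C\ln n&&(1\le p\le4),\\
c\,\theta^2n^{1/2-2/p}-12\le\ln N_p(n,\theta)&\le C(\theta^2n^{1/2-2/p}+\ln n)&&(4<p<\infty),\\
c\,\theta^2\sqrt n/\ln n-12\le\ln N_\infty(n,\theta)&\le C(\theta^2\sqrt n+\ln n).
\end{align*}
\end{thm}
\begin{IEEEproof}
For the lower bounds, take $s=\theta/(4\sqrt p\,n^{1/p})$ if $p<\infty$, and $s=\theta/\sqrt{2\ln8n}$ if $p=\infty$. Then $\theta K_p$ has probability at least $3/4$ under $\rho_s$. In the first case this holds because a standard normal vector has $\E\|X\|_p\le\sqrt p\,n^{1/p}$, and in the second by a union bound. Since $K_p\subseteq[-1,1]^n$, the sum $g$ is an $(s,1)$-certificate, and Theorem \ref{thm:lower} applies.

For the upper bounds, it suffices to supply the function $f$ of Lemma \ref{lem:convert}, with $D=\theta K_p$, $K'=K_p$, and error $\epsilon/16$. For $p\le4$, apply an amplifier with thresholds $e^{-1}$ and $e^{-1/4}$ to $\exp(-\|x\|_p^p)$, and use \eqref{stable}. For $p=\infty$, use Lemma \ref{lem:blocks} with $M\le1+4\theta^4n$ blocks of size at most $1/(2\theta^4)$.

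Now let $4<p<\infty$, and put $M=\max(M_0,\lceil16\,\Gamma(1-4/p)\theta^4n^{1-4/p}\rceil)$, where $M_0$ is a large integer depending on $p$. Assign the coordinates independently and uniformly to $M$ blocks, and let $f$ be given by Lemma \ref{lem:blocks} with error $1/20$. As in \cite{andoni}, let $\tilde x_i=x_iE_i^{-1/p}$, with independent standard exponential variables $E_i$. Define $f_0(x)=\E f(\tilde x)$, averaging over the blocks and the $E_i$. The rescaling multiplies $\omega$ by at most $1+\sum_iE_i^{-1/(2p)}$, so $\cn{f_0}\le(1+2n)e^{O(\sqrt M)}$.

If $\|x\|_p>1$, then $\Pb[\|\tilde x\|_\infty\le1]=\exp(-\|x\|_p^p)<1/e$. Hence $f_0(x)<1/2$.

If $\|x\|_p\le\theta$, the variables $U_i=\tilde x_i^4$ satisfy
\begin{equation*}
\sum_i\Pb[U_i>t]\le\theta^pt^{-p/4},\qquad\sum_i\E U_i=\Gamma(1-4/p)\|x\|_4^4\le M/16.
\end{equation*}
In particular, all $U_i$ are at most $1/8$, except with probability at most $1/32$. Let $\kappa=4\ln M$, and let $Y$ be the sum of $\min(U_i,1/8)$ over one block. From $e^{\kappa\min(U_i,1/8)}-1\le2\kappa U_i+\sqrt M\,\one_{\{U_i>1/\kappa\}}$ we obtain, for $M_0$ large,
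\begin{equation*}
\Pb[Y>\tfrac12]\le e^{-\kappa/2}\,\E e^{\kappa Y}\le\exp\Big(-\frac\kappa2+\frac\kappa8+\frac{\kappa^{p/4}}{\sqrt M}\Big)\le\frac1{32M}.
\end{equation*}
So $\tilde x$ satisfies all the block constraints of Lemma \ref{lem:blocks} with probability at least $15/16$, and $f_0(x)>3/4$. Applying an amplifier with thresholds $1/2$ and $3/4$ to $f_0$ completes the proof.
\end{IEEEproof}

\section{Example}\label{sec:ex}

Consider $n$ independent copies of the heated room of \cite{LO}, with safe set $[17.5,22]^n$ and horizon $T=5$. Assume that the heaters start off and remain off when so commanded. Each temperature then follows
\begin{equation*}
x_i(t+1)=(1-b)x_i(t)+bx_a+v_i(t),\qquad b=0.0167,\quad x_a=6.
\end{equation*}
Let the initial temperatures have mean $19.75$, and let them and the zero mean disturbances be independent Gaussians with standard deviation $n^{-1/8}$. For $t\le5$ the means stay in $[18.6,19.75]$, and the variances are at most $6n^{-1/4}$. Leaving the heaters off is thus safe with probability at least $1-12n\exp(-n^{1/4}/12)$, which tends to one.

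After normalizing the safe set, $s=n^{-1/8}/2.25$. Any estimate that satisfies the hypotheses of Corollary \ref{cor} with constant $R$, and reports a safety probability of at least $1/2$, therefore contains an $\alpha$-function with $\exp(\Omega(n^{1/4}))$ components. The rooms do not interact and the policy is trivial, so this cost comes entirely from the representation.

If the initial standard deviation is reduced to $n^{-1/4}$, Theorem \ref{thm:upper} gives a certificate of polynomial size for large $n$. With nonnegative weights, Proposition \ref{prop} shows that $\exp(\Omega(n^{1/4}))$ components are still required.

\section{Conclusion}\label{sec:conc}

For a cube and a centered isotropic Gaussian belief, we have shown that the size of a bounded Gaussian sum certificate is governed by $s^2\sqrt n$. The lower bound confirms the growth with dimension anticipated in \cite{LO}, and no choice of means, covariances, or weights avoids it. Signed weights do move the limit of polynomial size from about $s=n^{-1/2}$ to about $s=n^{-1/4}$.

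The results have limits. The constants make them asymptotic statements, which say little about systems of small dimension. The upper bounds concern the indicator function, and do not control the further growth of the mixtures under backups. By Proposition \ref{prop}, the gain from signed weights requires large cancellations, and hence high numerical precision. The dependence on $\epsilon$, and the factor $\ln n$ between the bounds for $p=\infty$ in Theorem \ref{thm:lp}, remain open. For high dimensional systems, the example suggests using representations that keep the product structure of the safe set.

\end{document}
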